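\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\head}[1]{\bigskip\noindent{\bfseries\large #1}\par\smallskip\noindent}
\newcommand{\step}[1]{\par\medskip\noindent{\sffamily #1}\par\noindent}

\title{Pro-cyclicality Beyond Correlation: Calm Periods and Crises\\
in Symmetric IID and GARCH(1,1) Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A historical risk estimate is called pro-cyclical if it is too high after a volatile period and too low after a quiet one. Br\"autigam and Kratz measure this by an asymptotic correlation, which only sees volatility fluctuations of order $n^{-1/2}$ on a window of $n$ days. Does the error grow with the volatility over its whole range? Do calm periods and crises act alike? How do the answers depend on the risk and dispersion measure?

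We consider Value-at-Risk (VaR), Expected Shortfall (ES) and the expectile for symmetric losses. Volatility is the $r$-th absolute sample moment about the known mean. For iid Student losses with finite $2r$-th moment, the conditional mean error of ES and of the expectile is non-decreasing in the volatility, at every window size, if $r=1$. This fails on all long windows if $r\ge2$. For VaR it fails for every $r$ and $n$, as soon as the rank of the quantile is between $2$ and $n/2$. The positive result rests on an extension of Efron's monotonicity theorem, in the weak majorization order, to a class of heavy-tailed laws.

For GARCH(1,1) processes with Gaussian or Student innovations and finite moments of order $2$ and $r$, we let the window grow. After a calm window, all three estimators fall short of future risk by a fixed proportion. After a window whose volatility lies in a fixed interval above its mean, the error of VaR vanishes, and so do those of ES and the expectile if $r\ge2$. Over-estimation in crises persists for ES and the expectile with $r=1$.

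\bigskip\noindent
\emph{2020 AMS classification}: 60E15; 60F10; 62M10; 62P05; 91G70
\end{abstract}

\tableofcontents

\section{Introduction and Notation}

Capital requirements are commonly computed by applying a risk measure to the losses of the past year. A standing objection to this practice is its pro-cyclicality. The objection has two halves: too little capital is asked for after a quiet year, and too much after a turbulent one.

Br\"autigam, Dacorogna and Kratz \cite{BDK} quantified the effect on eleven stock indices, by correlating realized volatility with the log-ratio of next year's VaR to the current one. Br\"autigam and Kratz \cite{BK} computed the asymptotic correlation for several risk and dispersion measures, in iid and augmented GARCH models (see also \cite{BK2}). They concluded that these choices affect the strength of pro-cyclicality but not its presence.

That correlation comes from a central limit theorem. It describes windows whose volatility is within $O(n^{-1/2})$ of its mean, and these are neither crises nor calm periods. In a Gaussian limit, moreover, the two halves of the objection are automatically mirror images. So it remains to know whether the error really increases with volatility, and what happens when volatility moves by a fixed percentage.

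We show that here the choice of measures decides the answer. For iid Student losses, the mean error increases with volatility at every window size for ES and the expectile combined with the mean absolute deviation (MAD), and for none of the other combinations considered. For GARCH(1,1) processes on long windows, the first half of the objection holds for every combination. The second half again singles out ES and the expectile with the MAD.

The classical tool for such monotonicity is Efron's theorem \cite{Efron}: independent log-concave variables increase stochastically with their sum. Versions for dependent pairs are given in \cite{SW,PN}. For heavy tails with finite mean the conclusion is false, as Rafferty, Chleboun and Grosskinsky \cite{RCG} showed for integer-valued variables; see also \cite{DOR}. Our negative result on VaR uses the same first-order correction to the single big jump as \cite{RCG}. For the positive result we prove that Efron's conclusion survives for the \emph{sums of the largest terms}, in a class containing the half-Student, Pareto and lognormal laws (Theorem~\ref{thm:efron}). We know of no published result of this kind.

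For iid data, the contrast between calm periods and crises is what Gibbs conditioning \cite{Csiszar} and the single big jump principle \cite{Nagaev,AL} lead one to expect. Large deviation probabilities for dependent heavy-tailed sequences are obtained in \cite{MW}. We need the conditional behaviour of two adjacent GARCH windows, which we derive directly.

The rest of this section fixes the framework. Section~\ref{sec:results} states the results, first for iid and then for GARCH models. Section~\ref{sec:appl} discusses their use and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\head{Notation}
The losses $X_1,\dots,X_n$ form the current window and $X_{n+1},\dots,X_{2n}$ the next one. Their common law is $F$, and $F_n,F_n'$ are the empirical laws of the two windows. We write $F(h)=\int h\,dF$. The coordinates of $x\in\R^n$ in decreasing order are $x_{[1]}\ge\dots\ge x_{[n]}$. For an integer $r\ge1$, the realized volatility and its mean are
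\[
V_n=\frac1n\sum_{i=1}^n|X_i|^r,\qquad m_r=\E|X_1|^r .
\]
All our loss distributions are symmetric, and we centre at the known mean $0$, whereas \cite{BK} centres at the sample mean. Under symmetry, both choices give the same asymptotic correlation in \cite{BK}. Conditioning on the value of a sum is always defined through densities.

\head{Family of Processes Considered}
In the iid case we use the following condition on a positive function $f=e^{-\varphi}$ on $(0,\infty)$, which will be the density of $|X_1|$.
\begin{itemize}
\item[$(E)$] Either $f$ is log-concave, or $\varphi$ is $C^2$ and one of the following holds.
\begin{itemize}
\item[$(E_1)$] $x\varphi'(x)$ is concave.
\item[$(E_2)$] $x\varphi'(x)$ is non-negative and non-decreasing, and $b\varphi'-b'$ is concave, where $b(x)=\sqrt{c+x^2}$ for some $c>0$.
\end{itemize}
\end{itemize}
The Gaussian density is log-concave. Condition $(E_1)$ covers $e^{-x^\theta}$ for $0<\theta\le1$, the Pareto densities proportional to $(1+x)^{-\theta}$, and the lognormal densities. The Student density $f\propto(c+x^2)^{-(\nu+1)/2}$ satisfies $(E_2)$ for every $\nu>0$, because
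\[
x\varphi'(x)=\frac{(\nu+1)x^2}{c+x^2},\qquad (b\varphi'-b')(x)=\frac{\nu x}{\sqrt{c+x^2}} .
\]

The second model is the stationary GARCH(1,1) process
\[
X_t=\sigma_t\epsilon_t,\qquad \sigma_{t+1}^2=\omega+A_t\sigma_t^2,\qquad A_t=\beta+\alpha\epsilon_t^2,
\]
with $\omega>0$, $\alpha,\beta\ge0$ and iid innovations. We assume:
\begin{itemize}
\item[$(G)$] $\epsilon_0$ is symmetric with variance $1$, and $\log|\epsilon_0|$ has a positive log-concave density on $\R$. Moreover $\alpha+\beta<1$, $\E|\epsilon_0|^r<\infty$ and $\E A_0^{r/2}<1$.
\end{itemize}
The first part holds for Gaussian and standardized Student innovations. The last two requirements are automatic for $r\le2$. No moment of order $2r$ is needed.

\head{Risk Measures}
Fix $p\in(1/2,1)$ and put $k=n-\lceil np\rceil+1$. The historical VaR is $X_{[k]}$, and the historical ES is $\frac1k\sum_{i\le k}X_{[i]}$. The sample expectile is the root of the decreasing function
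\[
\psi_n(u)=\frac pn\sum_{i=1}^n(X_i-u)^+-\frac{1-p}n\sum_{i=1}^n(u-X_i)^+ .
\]
We write $\psi=\E\psi_n$. ES and the expectile are coherent (for the latter see \cite{BKMR}). In particular, they are convex and positively homogeneous functions of the sample.

\head{Setup of Statistical Framework}
Let $\zeta_n$ be a risk estimator computed on the current window, $\zeta_n'$ the same estimator on the next window, and $\zeta$ the corresponding risk measure of $F$. We study
\[
D_n(v)=\E[\zeta_n-\zeta_n'\mid V_n=v]\qquad\text{and}\qquad Q_n=\zeta_n/\zeta_n' .
\]
Thus $D_n(v)$ is the mean over-estimation at volatility $v$, and $Q_n$ is the reciprocal of the look-forward ratio of \cite{BDK,BK}. We call $\zeta_n$ \emph{monotonically pro-cyclical} if $D_n$ is non-decreasing and not constant. The error is then non-negatively correlated with every increasing function of $V_n$, whenever the correlation exists.

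\section{Results on Pro-cyclicality}\label{sec:results}

\subsection{Considering IID models}\label{sec:iid}

The first result is exact. It holds at every window size and every level of volatility.

\begin{theorem}\label{thm:pos}
Let the $X_i$ be iid, symmetric and integrable, and let the density of $|X_1|$ satisfy $(E)$. Let $r=1$, $n\ge2$ and $\zeta_n=\rho(X_1,\dots,X_n)$, where $\rho:\R^n\to\R$ is convex and invariant under permutations. Then
\[
v\longmapsto\E[u(\zeta_n)\mid V_n=v]
\]
is non-decreasing for every non-decreasing convex $u:\R\to\R$.

In particular, ES and the expectile are monotonically pro-cyclical. For them, $D_n(0+)=-\E\zeta_n<0$ and $D_n(v)\ge c_nv-\E\zeta_n$ for some $c_n>0$.
\end{theorem}

For Student losses, neither the convexity of $\rho$ nor the choice $r=1$ can be dropped. We work under the moment condition of \cite{BK}.

\begin{theorem}\label{thm:neg}
Let the $X_i$ be iid Student variables with $\nu>2r$ degrees of freedom.
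\begin{itemize}
\item[(a)] For VaR, any $r\ge1$ and any $n$ such that $2\le k\le n/2$, there are $d_0\in\R$ and $d_1>0$ with
\[
D_n(v)=d_0+d_1/v+o(1/v)\qquad\text{as }v\to\infty .
\]
Hence VaR is not monotonically pro-cyclical.
\item[(b)] If $r\ge2$ and $n$ is large enough, neither ES nor the expectile is monotonically pro-cyclical.
\end{itemize}
\end{theorem}

\begin{remark}
By linearity, (a) also holds for averages of order statistics with ranks between $2$ and $n/2$. For such ranks it covers the approximations of ES and of the expectile by sample quantiles that are used in \cite{BK}. Two estimators of the same risk measure can thus fall on opposite sides.
\end{remark}

\subsection{Considering GARCH(1,1) models}\label{sec:garch}

With dependent data, conditioning on the current volatility also affects the next window. We let $n\to\infty$ with fixed parameters, and keep the volatility a fixed distance away from its mean.

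\begin{theorem}\label{thm:garch}
Assume $(G)$. In (b) and (c), assume also that $\alpha>0$ or that $\epsilon_0$ is Student.
\begin{itemize}
\item[(a)] \emph{Calm periods.} Let $0<v<m_r$. For VaR, ES and the expectile, and every $r\ge1$, there is $\eta>0$ such that
\[
\P(Q_n\le1-\eta\mid V_n\le v)\longrightarrow1 .
\]
\item[(b)] \emph{Crises without over-estimation.} Let $m_r<v<v'<\infty$. For VaR with $r\ge1$, and for ES and the expectile with $r\ge2$,
\[
\P(|Q_n-1|>\eta\mid v\le V_n\le v')\longrightarrow0\qquad\text{for every }\eta>0 .
\]
For VaR one may also take $v'=\infty$.
\item[(c)] \emph{Crises with over-estimation.} Let $r=1$ and $v>m_1$. For ES and the expectile there is $\eta>0$ such that
\[
\liminf_{n\to\infty}\P(Q_n\ge1+\eta\mid V_n\ge v)\ge\tfrac12 .
\]
For ES, any $\eta<(v-m_1)/\big(2(1-p)\zeta\big)$ will do.
\end{itemize}
\end{theorem}

\begin{remark}
A window can only be calm if a positive fraction of its days are unusually quiet. It can be turbulent because of one burst lasting $O(\log n)$ days. A burst that raises $V_n$ by a fixed amount has size $n^{1/r}$. It does not move a quantile, and it moves ES only if $r=1$. The bound $1/2$ in (c) allows for the burst consisting mostly of gains.
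\end{remark}

\section{Application}\label{sec:appl}

\subsection{Comparing risk and dispersion measures}

The table collects the results, each under the assumptions of its theorem.

\begin{center}\small
\begin{tabular}{l|c|c|c}
 & iid Student: & GARCH, $n\to\infty$: & GARCH, $n\to\infty$:\\
 & $D_n$ non-decreasing & calm period & crisis\\ \hline
VaR, $r\ge1$ & no, if $2\le k\le n/2$ & under-estimation & error vanishes\\
ES, expectile, $r\ge2$ & no, for large $n$ & under-estimation & error vanishes\\
ES, expectile, $r=1$ & yes, for all $n\ge2$ & under-estimation & over-estimation
\end{tabular}
\end{center}

\paragraph{Implications for counter-cyclical adjustments}
A correlation suggests a two-sided correction: add capital when volatility is low, and release it when volatility is high. On long windows, Theorem~\ref{thm:garch} supports the first part for all three risk measures. It warns against the second. Suppose a rule cuts the VaR capital by $10\%$ whenever $V_n\ge v$, for some $v>m_r$. Given that the rule is triggered, the ratio of capital to next period's VaR converges in probability to $0.9$. The rule thus creates a shortfall in the very periods it was designed for.

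\subsection{Relation to the analysis on real data}

The empirical part of \cite{BK} uses $n=252$ and $p=0.95,\,0.975,\,0.99,\,0.995$. These give $k=13,7,3,2$. So Theorems~\ref{thm:pos} and~\ref{thm:neg}(a) apply, at this window size, to the Student models with which the GARCH residuals are compared there. We recall that our statements concern the error $\zeta_n-\zeta_n'$ and the MAD about the known mean.

On index data, \cite{BDK} does observe an over-estimation of VaR after volatile years. This does not contradict Theorem~\ref{thm:garch}(b), which is a limit at fixed parameters. When $\alpha+\beta$ is close to $1$, a burst fills a sizeable part of a year. The theorem shows that, within the GARCH(1,1) model, this over-estimation disappears as the window grows, while the under-estimation after a calm window does not.

\section{Conclusion}\label{sec:concl}

We have studied pro-cyclicality through the conditional law of the estimation error given realized volatility. For symmetric iid losses satisfying $(E)$, convex risk estimators have a mean error that is non-decreasing in the MAD, at every window size. For Student losses this monotonicity is lost with VaR, and on long windows with higher sample moments. In GARCH(1,1) models on long windows, calm periods mislead all three estimators, whereas crises mislead only ES and the expectile, and only when measured by the MAD.

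Asymmetric losses, centring at the sample mean, and monotonicity for GARCH processes at a fixed window size are not covered here.

{\small
\begin{thebibliography}{99}
\bibitem{AL} I. Armend\'ariz and M. Loulakis. Conditional distribution of heavy tailed random variables on large deviations of their sum. \emph{Stochastic Process. Appl.} 121 (2011), 1138--1147.
\bibitem{BKMR} F. Bellini, B. Klar, A. M\"uller and E. Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance Math. Econom.} 54 (2014), 41--48.
\bibitem{BDK} M. Br\"autigam, M. Dacorogna and M. Kratz. Pro-cyclicality of traditional risk measurements: quantifying and highlighting factors at its source. arXiv:1903.03969.
\bibitem{BK} M. Br\"autigam and M. Kratz. The impact of the choice of risk and dispersion measure on procyclicality. arXiv:2001.00529.
\bibitem{BK2} M. Br\"autigam and M. Kratz. Joint FCLT for sample quantile and measures of dispersion for functionals of mixing processes. arXiv:2111.07650.
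\bibitem{Chen} S. X. Chen. Nonparametric estimation of expected shortfall. \emph{J. Financial Econometrics} 6 (2008), 87--107.
\bibitem{Csiszar} I. Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12 (1984), 768--793.
\bibitem{DOR} M. Denuit, P. Ortega-Jim\'enez and C. Y. Robert. Conditional expectations given the sum of independent random variables with regularly varying densities. \emph{ASTIN Bull.} 55 (2025), 449--485.
\bibitem{Efron} B. Efron. Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.} 36 (1965), 272--279.
\bibitem{MO} A. W. Marshall and I. Olkin. Majorization in multivariate distributions. \emph{Ann. Statist.} 2 (1974), 1189--1200.
\bibitem{MOA} A. W. Marshall, I. Olkin and B. C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.
\bibitem{MW} T. Mikosch and O. Wintenberger. Precise large deviations for dependent regularly varying sequences. \emph{Probab. Theory Related Fields} 156 (2013), 851--887.
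\bibitem{Nagaev} S. V. Nagaev. Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7 (1979), 745--789.
\bibitem{PN} F. Pellerey and J. Navarro. Stochastic monotonicity of dependent variables given their sum. \emph{TEST} 31 (2022), 543--561.
\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
\bibitem{RCG} T. Rafferty, P. Chleboun and S. Grosskinsky. Monotonicity and condensation in homogeneous stochastic particle systems. arXiv:1505.02049.
\bibitem{SW} A. Saumard and J. A. Wellner. Efron's monotonicity property for measures on $\R^2$. arXiv:1707.04472.
\bibitem{Strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36 (1965), 423--439.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
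\end{thebibliography}}

\appendix
\section*{APPENDIX}
Appendix~\ref{app:efron} states and proves the extension of Efron's theorem. Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:results}.

\section{Monotonicity of the largest terms given the sum}\label{app:efron}

\subsection{Statement}

Write $x\prec_w y$ if $\sum_{i\le j}x_{[i]}\le\sum_{i\le j}y_{[i]}$ for all $j\le n$. Call $h$ \emph{isotone} if $x\prec_w y$ implies $h(x)\le h(y)$. We use three standard facts \cite[Chapter 3]{MOA}.
\begin{itemize}
\item On $\R^n$ or $[0,\infty)^n$, isotone means non-decreasing and Schur-convex.
\item On a set where $\sum x_i$ is fixed, isotone means Schur-convex.
\item Convex functions that are invariant under permutations are Schur-convex.
\end{itemize}
For two laws, write $\mu\preceq\mu'$ if $\mu(h)\le\mu'(h)$ for all bounded Borel isotone $h$. This is the usual stochastic order for the vectors of partial sums. It is therefore equivalent to the existence of a coupling with $Y\prec_w Y'$ \cite{Strassen}, and can be checked on continuous $h$. It can even be checked on smooth $h$, since convolution with an isotropic Gaussian density preserves monotonicity and Schur-convexity \cite{MO}.

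\begin{theorem}\label{thm:efron}
Let $W_1,\dots,W_n$ be iid with a density $f$ satisfying $(E)$. Then the law of $(W_1,\dots,W_n)$ given $\sum W_i=s$ is non-decreasing in $s>0$ for the order $\preceq$.
\end{theorem}

For log-concave $f$ this follows from Efron's theorem \cite{Efron}, which says that $\E[h(W)\mid\sum W_i=s]$ is non-decreasing in $s$ for every coordinatewise non-decreasing $h$. So we assume $(E_1)$ or $(E_2)$.

\subsection{Proof}

Under $(E_1)$, put $c=0$ and $b(x)=x$. In both cases $b$ is convex, $bb'=x$, and $b\varphi'-b'$ is concave. For $\tau\ge0$ let
\[
f_\tau=fe^{-\tau b}.
\]
Passing from $f$ to $f_\tau$ adds $\tau x$ to $b\varphi'-b'$, and adds the non-negative, non-decreasing function $\tau xb'$ to $x\varphi'$. Hence $f_\tau$ satisfies the same condition as $f$, with the same $b$.

For $a>0$ and $s>na$, let $\Delta_{n,a,s}=\{x\in[a,\infty)^n:\sum x_i=s\}$, equipped with Lebesgue measure in any $n-1$ coordinates. Let $\mu_{n,a,s}$ be the probability on this simplex with density proportional to $\Phi(x)=\prod f(x_i)$. We prove two statements by a joint induction.
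\begin{itemize}
\item[$(\mathrm M_n)$] $\mu_{n,a,s}\preceq\mu_{n,a,s'}$ whenever $a>0$ and $na<s<s'$.
\item[$(\mathrm C_n)$] Under each $\mu_{n,a,s}$, any two bounded Borel Schur-convex functions have non-negative covariance.
\end{itemize}
We will use the following \emph{mixing rule} twice. Suppose that each law in a family indexed by a real parameter has the covariance property in $(\mathrm C_n)$. Suppose also that the mean of every Schur-convex function is non-increasing in the parameter. Then every mixture of the family has the covariance property. Indeed, the mean of the conditional covariances is non-negative, and the conditional means are two non-increasing functions of one real variable.

\begin{lemma}\label{lem:cov}
$(\mathrm M_{n-1})$ and $(\mathrm C_{n-1})$ imply $(\mathrm C_n)$.
\end{lemma}

\begin{proof}
Under $\mu_{n,a,s}$, condition on the smallest coordinate being $u\in(a,s/n)$. The other coordinates then have law $\mu_{n-1,u,s-u}$. A Schur-convex function remains Schur-convex in these coordinates, so $(\mathrm C_{n-1})$ applies to each conditional law.

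Let $u<u'<s/n$. The law $\mu_{n-1,u',s-u'}$ is $\mu_{n-1,u,s-u'}$ conditioned on $\{\min x_i\ge u'\}$, an event with Schur-concave indicator. By $(\mathrm C_{n-1})$, and then by $(\mathrm M_{n-1})$,
\[
\mu_{n-1,u',s-u'}\preceq\mu_{n-1,u,s-u'}\preceq\mu_{n-1,u,s-u}.
\]
Couple the first and last laws so that $Y'\prec_w Y$. Then $(Y',u')\prec_w(Y,u)$, because the appended coordinates are the smallest and both totals equal $s$. So the conditional mean of a Schur-convex function is non-increasing in $u$. The mixing rule concludes the proof.
\end{proof}

For the next two lemmas, fix $n\ge2$, $a>0$, $s>na$ and a smooth isotone $h$ on $\R^n$. Put
\[
Z_h(s)=\int_{\Delta_{n,a,s}}h\,\Phi,\qquad Z=Z_1,\qquad H=Z_h/Z,\qquad \lambda=Z'(s)/Z(s).
\]
The functions $Z_h$ and $Z$ are $C^1$, as one sees by rescaling the simplex. We want to show that $H'(s)\ge0$.

\begin{lemma}\label{lem:flow}
Assume $(\mathrm C_n)$ for all $f_\tau$, $\tau\ge0$. If $c=0$ or $\lambda\le0$, then $H'(s)\ge0$.
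\end{lemma}

\begin{proof}
Let $B(x)=\sum b(x_i)$ and $w_i(x)=b(x_i)/B(x)$, so that $\sum w_i=1$.

\step{Step 1: A formula for the derivative}
Apply the divergence theorem to $h\Phi w$ on $\{x\in[a,\infty)^n:\sum x_i\le s\}$, and differentiate in $s$. With $\Delta=\Delta_{n,a,s}$, this gives
\[
Z_h'(s)=\int_\Delta\operatorname{div}(h\Phi w)+\sum_i\int_{\Delta\cap\{x_i=a\}}h\,\Phi\,\frac{b(a)}B .
\]
Since $bb'=x$, we have $\operatorname{div}(\Phi w)=\frac\Phi B\big(\sum_i(b'-b\varphi')(x_i)-s/B\big)$ on $\Delta$. Writing the boundary integrals as limits of integrals over thin layers, we obtain
\begin{equation}\label{eq:flow}
Z(s)H'(s)=Z_h'(s)-\lambda Z_h(s)=\int_\Delta\Phi\,w\cdot\nabla h+\lim_{\varepsilon\downarrow0}\int_\Delta h\,K_\varepsilon\,\frac\Phi B,
\end{equation}
where
\[
K_\varepsilon(x)=\sum_i(b'-b\varphi'-\lambda b)(x_i)-\frac s{B(x)}+\frac{b(a)}\varepsilon\,\1\{\min x_i<a+\varepsilon\}.
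\]
The function $-\lambda b$ is convex, because $\lambda\le0$ or $b$ is linear. Hence each of the three terms of $K_\varepsilon$ is Schur-convex. Taking $h=1$ in \eqref{eq:flow} shows that $\int_\Delta K_\varepsilon\Phi/B\to0$.

\step{Step 2: The sign}
We have
\[
\frac{\Phi(x)}{B(x)}=\int_0^\infty\prod_if_\tau(x_i)\,d\tau .
\]
So the probability $\pi$ on $\Delta$ with density proportional to $\Phi/B$ is a mixture of the laws $\mu^\tau_{n,a,s}$ built from the $f_\tau$. For Schur-convex $g$, the derivative of $\mu^\tau_{n,a,s}(g)$ in $\tau$ is $-\Cov(g,B)\le0$, by $(\mathrm C_n)$ for $f_\tau$. The mixing rule gives
\[
\pi(hK_\varepsilon)\ge\pi(h)\,\pi(K_\varepsilon)\longrightarrow0 .
\]
As also $w\cdot\nabla h\ge0$, both terms on the right of \eqref{eq:flow} are non-negative.
\end{proof}

In the remaining case we follow Efron in splitting off one variable. Unimodality takes the place of log-concavity.

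\begin{lemma}\label{lem:mode}
Assume $(E_2)$ and $(\mathrm M_{n-1})$. If $\lambda>0$, then $H'(s)\ge0$.
\end{lemma}

\begin{proof}
For $y\ge0$ let $g(y)=e^{-\lambda y}f(a+y)$, and let $z_j$ be the $j$-fold convolution of $g$ on $[0,\infty)$. We have $g'<0$. Moreover
\[
\theta(y):=-\frac{yg'(y)}{g(y)}=\lambda y+\frac y{a+y}\,(a+y)\varphi'(a+y)
\]
satisfies $\theta'\ge\lambda$, by $(E_2)$.

\step{Step 1: Unimodality}
We show by induction that there is $t_j\in[0,\infty]$ with $z_j'>0$ on $(0,t_j)$ and $z_j'<0$ on $(t_j,\infty)$. For $j=1$ take $t_1=0$. Let $j\ge2$, and let $t>0$ satisfy $z_j'(t)=0$. For $0\le y\le t$ put
\[
P(y)=g(y)z_{j-1}(t-y),\qquad J(y)=\frac\partial{\partial t}\int_y^tg(x)z_{j-1}(t-x)\,dx .
\]
The substitution $x\mapsto t-x$ shows that
\[
J(y)=P(y)+\int_y^tg'(x)z_{j-1}(t-x)\,dx .
\]
Thus $J\le P$ and $J(t)=P(t)\ge0$. Also $J(0)=z_j'(t)=0$ and $J'(y)=-g(y)z_{j-1}'(t-y)$. By the induction hypothesis, $J'$ is not identically zero and can only change sign from $+$ to $-$. Therefore
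\begin{equation}\label{eq:J}
0\le J\le P\ \text{ on }[0,t],\qquad J\not\equiv0 .
\end{equation}
Next, differentiate $z_j(t)=t^{j-1}\int\prod_ig(tu_i)\,du$, where the integral is over the unit simplex. For every $t>0$ this gives
\[
\frac{tz_j'(t)}{z_j(t)}=j-1-\frac j{z_j(t)}\int_0^t\theta'(y)\int_y^tg(x)z_{j-1}(t-x)\,dx\,dy .
\]
At a zero of $z_j'$, the derivative of the right side is $-jz_j(t)^{-1}\int_0^t\theta'J$, which is negative by \eqref{eq:J}. So $z_j'$ has at most one zero, and passes there from $+$ to $-$. This completes the induction.

\step{Step 2: The sign}
Since $z_n(t)=e^{-\lambda t}Z(na+t)$, we have $z_n'(t)=0$ at $t=s-na$. So \eqref{eq:J} holds with $j=n$ and this $t$. Let $\Psi(y,u)$ be the mean of $h(a+y,\cdot)$ under $\mu_{n-1,a,(n-1)a+u}$. This function is $C^1$ on $[0,\infty)^2$. It is non-decreasing in $y$, and also in $u$ by $(\mathrm M_{n-1})$. We have
\[
z_n(t)H(na+t)=\int_0^t\Psi(y,t-y)\,g(y)z_{n-1}(t-y)\,dy .
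\]
Differentiate in $t$ and integrate by parts, using $J(0)=0$ and $J(t)=P(t)$:
\[
z_n(t)H'(s)=\Psi(t,0)P(t)+\int_0^t\big(P\,\partial_2\Psi-\Psi J'\big)\,dy=\int_0^t\big(J\,\partial_1\Psi+(P-J)\,\partial_2\Psi\big)\,dy .
\]
This is non-negative by \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efron}]
The statements $(\mathrm M_1)$ and $(\mathrm C_1)$ are trivial. Suppose that $(\mathrm M_{n-1})$ and $(\mathrm C_{n-1})$ hold for all $f_\tau$. Lemma~\ref{lem:cov} gives $(\mathrm C_n)$ for all $f_\tau$. Lemmas~\ref{lem:flow} and~\ref{lem:mode}, applied with each $f_\tau$ in place of $f$, then give $(\mathrm M_n)$ for all $f_\tau$.

Finally, some coordinate is always at least $s/n$, so $f^{*n}(s)\le n\max_{[s/n,s]}f<\infty$. Hence, as $a\downarrow0$, the law $\mu_{n,a,s}$ converges in total variation to the conditional law in the theorem.
\end{proof}

\section{Proofs of Section~\ref{sec:results}}\label{app:proofs}

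From now on, $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Proofs of Subsection~\ref{sec:iid}}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
The signs $s_i$ of the $X_i$ are iid, uniform and independent of the $|X_i|$. The function
\[
h(w)=\E\,u\big(\rho(s_1w_1,\dots,s_nw_n)\big)
\]
is convex, invariant under permutations, and even in each coordinate. It is thus non-decreasing on $[0,\infty)^n$, and hence isotone there. Since $\E[u(\zeta_n)\mid V_n=v]$ is the mean of $h(|X_1|,\dots,|X_n|)$ given $\sum|X_i|=nv$, Theorem~\ref{thm:efron} gives the first claim.

Now take $u(x)=x$, and let $\rho$ be ES or the expectile. By independence, $D_n(v)=\E[\zeta_n\mid V_n=v]-\E\zeta_n$. If $\sum w_i=nv$, then
\[
c_nv=h(v,\dots,v)\le h(w)\le nv,\qquad c_n=\E\rho(s_1,\dots,s_n).
\]
Here $c_n>0$, because $\rho$ is at least the sample mean, and strictly larger on non-constant samples. The remaining claims follow.
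\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}(a)]
Let $m=n-1$, $Y=(X_1,\dots,X_m)$ and $T=\sum_{i\le m}|Y_i|^r$. Let $g$ be the density of $|X_1|^r$. Then $wg'(w)/g(w)$ is bounded on $(0,\infty)$ and tends to $-1-\nu/r$ at infinity.

\step{Step 1: Expansion}
By exchangeability, we may condition on $|X_n|$ being the largest absolute value. Averaging $X_{[k]}$ over the sign of $X_n$ then gives $q=\frac12(Y_{[k-1]}+Y_{[k]})$. Hence
\[
\E[\zeta_n\mid nV_n=s]=\frac{\E[qL_s]}{\E L_s},\qquad L_s=\frac{g(s-T)}{g(s)}\,\1\{T+\max_i|Y_i|^r<s\}.
\]
As $s\to\infty$, we have $s(L_s-1)\to(1+\nu/r)T$ pointwise. Where the indicator equals $1$, we have $s-T\ge s/n$, so $|L_s-1|\le CT/s$. Where it vanishes, $T\ge s/2$ and the same bound holds. Also $\E[(1+|q|)T]<\infty$, since $\nu>r+1$. By dominated convergence,
\[
\E[\zeta_n\mid nV_n=s]=\E q+\frac{(1+\nu/r)\Cov(q,T)}s+o(1/s).
\]

\step{Step 2: The covariance is positive}
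Let $N_x=\#\{i\le m:|Y_i|>x\}$, and let $U_N$ be binomial with parameters $N$ and $1/2$. For $1\le j\le(m+1)/2$, averaging over the signs gives
\[
\E\big[Y_{[j]}\,\big|\,|Y_1|,\dots,|Y_m|\big]=\int_0^\infty\pi_j(N_x)\,dx,\qquad \pi_j(N)=\P(U_N\ge j)-\P(U_N\ge m-j+1).
\]
For $N\le m-1$,
\[
\pi_j(N+1)-\pi_j(N)=\tfrac12\big(\P(U_N=j-1)-\P(U_N=m-j)\big)\ge0,
\]
because $j-1$ is at least as close to $N/2$ as $m-j$ is. This applies to $j=k-1$ and $j=k$. For $j=k-1$ we have $\pi_j(m)>0=\pi_j(0)$, so some increment is positive. For each $x>0$, the number of indices $l\ne i$ with $|Y_l|>x$ takes all the values $0,\dots,m-1$ with positive probability. Hence the conditional mean of $q$ given $|Y_i|=y$ is strictly increasing in $y$. It follows that $\Cov(q,|Y_i|^r)>0$ for each $i$, and so $\Cov(q,T)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}(b)]
Let $\xi_n=\sqrt n(\zeta_n-\E\zeta_n)$. If $D_n$ is non-decreasing, then for every $\delta>0$
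\begin{equation}\label{eq:contra}
\E[\xi_n\mid V_n>m_r]\le\E[\xi_n\mid V_n>m_r+\delta].
\end{equation}
We show that the left side has a positive limit, and that the right side has upper limit at most $C\sqrt\delta$, with $C$ independent of $\delta$. For small $\delta$ this contradicts \eqref{eq:contra} for all large $n$.

\step{Step 1: The left side}
Changing one observation by $d$ changes $\zeta_n$ by at most $|d|/((1-p)n)$. So the martingale differences of $\xi_n$ are bounded by $C(|X_i|+1)/\sqrt n$. As $\nu>4$, Burkholder's inequality gives $\sup_n\E\xi_n^4<\infty$.

Both estimators are asymptotically linear; see \cite{Chen} for ES and \cite[Theorem 5.21]{vdV} for the expectile. More precisely, $\sqrt n(\zeta_n-\zeta)=n^{-1/2}\sum I(X_i)+o_P(1)$, where $I(X_1)$ is centred and
\[
I(x)=c_1(x-x_0)^++c_2x+c_3,\qquad c_1>0,\ x_0>0 .
\]
Since $\xi_n$ is centred and uniformly integrable, it has the same expansion. By the bivariate CLT, the left side of \eqref{eq:contra} converges to a positive multiple of
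\[
\Cov(I(X_1),|X_1|^r)=\tfrac12c_1\Cov\big((|X_1|-x_0)^+,|X_1|^r\big)>0 .
\]

\step{Step 2: The right side}
Let $E_n=\{V_n>m_r+\delta\}$, $N_y=\#\{i\le n:|X_i|^r>ny\}$ and $\pi_y=\E N_y\sim Cy^{-\nu/r}n^{1-\nu/r}$. The tail of $|X_1|^r$ is regularly varying with exponent $\nu/r>2$, so Nagaev's theorem \cite{Nagaev} gives $\P(E_n)\sim\pi_\delta$.

Consider the event that exactly one term exceeds $n(\delta+\eta)$, and apply the law of large numbers to the others. This gives $\P(E_n,\,N_\delta\ge1)\ge(1-o(1))\pi_{\delta+\eta}$ for each $\eta>0$. Therefore
\begin{equation}\label{eq:L1}
\E|\1_{E_n}-N_\delta|=\P(E_n)+\pi_\delta-2\P(E_n,\,N_\delta\ge1)=o(\pi_\delta).
\end{equation}

Replacing $X_1$ by an independent copy $\tilde X_1$ changes $\xi_n$ by at most $C(|X_1|+|\tilde X_1|)/\sqrt n$. Since $r\ge2$, we have $\E[X_1^2\mid|X_1|^r>ny]\le Cny$ for $ny\ge1$. By exchangeability, for fixed $y>0$,
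\begin{equation}\label{eq:N}
|\E[\xi_nN_y]|\le(C\sqrt y+o(1))\,\pi_y,\qquad \E[\xi_n^2N_y]=O(\pi_y).
\end{equation}
Bennett's inequality for the variables $\min(|X_i|^r,ny)$ gives $\P(E_n,\,N_y=0)=O(n^{-\delta/y})$. Choose $y$ with $\delta/y>2\nu/r$. Then
\[
\E[\xi_n^2\1_{E_n}]\le\E[\xi_n^2N_y]+(\E\xi_n^4)^{1/2}\,\P(E_n,\,N_y=0)^{1/2}=O(\pi_\delta).
\]
By \eqref{eq:L1} and the Cauchy--Schwarz inequality,
\[
\big|\E[\xi_n(\1_{E_n}-N_\delta)]\big|^2\le\E|\1_{E_n}-N_\delta|\cdot\E[\xi_n^2(\1_{E_n}+N_\delta)]=o(\pi_\delta^2).
\]
Together with \eqref{eq:N} at $y=\delta$, this gives $\limsup\E[\xi_n\mid E_n]\le C\sqrt\delta$.
\end{proof}

\subsection{Proofs of Subsection~\ref{sec:garch}}

We begin with two approximations. The stationary solution is $\sigma_t^2=\omega\sum_{j\ge0}A_{t-1}\cdots A_{t-j}$. Let $\sigma_{t,\ell}^2$ be the sum over $j\le\ell$, and put $X_{t,\ell}=\sigma_{t,\ell}\epsilon_t$. These variables are $\ell$-dependent, $|X_{t,\ell}|\le|X_t|$, and since $\E A_0<1$,
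\begin{equation}\label{eq:trunc}
\E|\sigma_t-\sigma_{t,\ell}|+\E|X_t-X_{t,\ell}|\le Ce^{-c\ell}.
\end{equation}
Apply Hoeffding's inequality on each residue class modulo $\ell+1$. For bounded $h$, $\eta>0$ and $N>\ell$, this gives
\begin{equation}\label{eq:hoeff}
\P\Big(\Big|\frac1N\sum_{t\le N}h(X_{t,\ell})-\E h(X_{1,\ell})\Big|>\eta\Big)\le2(\ell+1)e^{-cN/(\ell+1)} .
\end{equation}

Next, let $X_t^x=\sigma_t^x\epsilon_t$ be the process started from $\sigma_1^x=x\ge\sqrt\omega$. Then $|\sigma^x_t-\sigma_t|^2\le|x^2-\sigma_1^2|A_1\cdots A_{t-1}$. By $(G)$,
\begin{equation}\label{eq:forget}
\sum_{t\ge1}\E|X_t^x-X_t|^j\le C(1+x^j)\qquad\text{for }j=1\text{ and }j=r .
\end{equation}

Recall that convergence in the Wasserstein distance $W_1$ means weak convergence together with uniform integrability. The distribution function of $F$ is continuous and strictly increasing. So weak convergence of an empirical law to $F$ implies convergence of its VaR, and convergence in $W_1$ implies convergence of its ES and expectile. In all three cases $\zeta>0$.

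\begin{lemma}\label{lem:cond}
Let $E_n$ be events determined by $(\epsilon_t)_{t\le n}$. The following limits hold in probability under $\P(\cdot\mid E_n)$.
\begin{itemize}
\item[(i)] If $\P(E_n)\ge e^{-\log^2n}$ for large $n$, then $F_n$ and $F_n'$ converge weakly to $F$.
\item[(ii)] If $\sigma_{n+1}/n\to0$, then $\zeta_n'\to\zeta$ for all three estimators.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $h$ be bounded and Lipschitz. Use \eqref{eq:trunc}, Markov's inequality and \eqref{eq:hoeff} with $\ell=\lfloor\sqrt n\rfloor$. This gives $\P(|F_n(h)-F(h)|>\eta)\le Ce^{-c\sqrt n}=o(\P(E_n))$. The same bound holds for $F_n'$.

(ii) Given the past, the next window is a copy of the process started from $\sigma_{n+1}$. By \eqref{eq:forget} and the ergodic theorem, $F_n'\to F$ in $W_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:garch}(a)]
Let $E_n=\{V_n\le v\}$, and fix $\gamma\in(0,1)$ with $v<(1-\gamma)m_r$. Let $f$ be the density of $|\epsilon_0|$, and put
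\[
G_N(s,x)=\P\Big(\sum_{t=1}^N|X_t^x|^r\le s\Big).
\]
This function is non-decreasing in $s$ and non-increasing in $x$.

\step{Step 1: A uniform bound on the slope of $\log G_N$}
Each $(X_t^x)^2$ is a polynomial in $\epsilon_1^2,\dots,\epsilon_t^2$ with non-negative coefficients. It is therefore a log-convex function of $(\log|\epsilon_i|)_i$, and $\sum|X_t^x|^r$ is a convex function of this vector. The vector has a log-concave density. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $s\mapsto G_N(s,x)$ is log-concave.

We have $\sigma_{t+1}^2=\omega+\alpha X_t^2+\beta\sigma_t^2$. Hence there is $K_0$ such that
\begin{equation}\label{eq:K0}
\sigma_1\le n^{1/r}\ \text{ and }\ S_t:=\sum_{i\le t}|X_i|^r\le nv\qquad\text{imply}\qquad\sigma_{t+1}\le K_0n^{1/r}.
\end{equation}
Let $(1-\gamma)n\le N\le n$ and $\sqrt\omega\le x\le K_0n^{1/r}$. By \eqref{eq:forget} and Markov's inequality, $G_N(K_1n,x)\ge1/2$ for some constant $K_1>v$.

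Now fix $\ell$ and $K$ such that $(1-\gamma)\E\min(|X_{1,\ell}|^r,K)>v$. For $t>\ell$ we have $|X_t^x|\ge|X_{t,\ell}|$, so \eqref{eq:hoeff} gives $G_N(nv,x)\le Ce^{-cn}$. Thus, for large $n$, the mean slope of $\log G_N(\cdot,x)$ on $[nv,K_1n]$ is at least a constant $\lambda>0$. By concavity,
\begin{equation}\label{eq:slope}
G_N(s,x)\le e^{-\lambda(s'-s)}G_N(s',x)\qquad\text{for }s\le s'\le nv .
\end{equation}

\step{Step 2: Domination by a quieter process}
Under $\P(\cdot\mid E_n)$, the law of $\sigma_1$ is the stationary law reweighted by the non-increasing function $G_n(nv,\cdot)$. Given $\sigma_1,|\epsilon_1|,\dots,|\epsilon_{t-1}|$, the density of $|\epsilon_t|$ is proportional to $f(y)w(y)$, where
\[
w(y)=G_{n-t}\Big(nv-S_{t-1}-\sigma_t^ry^r,\ \sqrt{\omega+(\beta+\alpha y^2)\sigma_t^2}\Big).
\]
The weight $w$ is non-increasing. If $t\le\gamma n$ and $\sigma_1\le n^{1/r}$, then \eqref{eq:K0} and \eqref{eq:slope} show that even $w(y)\exp(\lambda\omega^{r/2}y^r)$ is non-increasing.

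Define a comparison process $X^*$ by the GARCH recursion with independent inputs, as follows. The initial value $\sigma_1^*$ has the stationary law. For $t\le\gamma n$, the density of $|\epsilon_t^*|$ is
\[
f^*(y)\propto f(y)\exp(-\lambda\omega^{r/2}y^r),
\]
and for $t>\gamma n$ it is $f$. Reweighting by a non-increasing function makes a law stochastically smaller. So we can construct $X$, under $\P(\cdot\mid E_n)$, and $X^*$ by successive quantile transforms of the same uniform variables, and obtain
\begin{equation}\label{eq:dom}
|X_t|\le|X_t^*|\quad(t\le n),\qquad\sigma_{n+1}\le\sigma_{n+1}^*
\end{equation}
on the event $\{\sigma_1^*\le n^{1/r}\}$. The probability of this event tends to $1$. The signs are not affected by the conditioning, and we use the same ones for both processes.

\step{Step 3: The estimators}
The variables $\sigma_t^*$ and $|X_t^*|$ are stochastically smaller than their stationary counterparts. In particular $\sigma_{n+1}$ is tight, and $\zeta_n'\to\zeta$ by Lemma~\ref{lem:cond}(ii).

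The bound \eqref{eq:forget} also holds with $f^*$ in place of $f$. Applying the ergodic theorem to the two stretches of $X^*$, we see that its empirical law converges in $W_1$, in probability, to $F^*=\gamma F^\circ+(1-\gamma)F$. Here $F^\circ$ is the symmetric stationary law generated by $f^*$. The tail of $f^*$ is strictly below that of $f$ on $(0,\infty)$. Hence $F^*(x,\infty)<F(x,\infty)$ for all $x>0$, and each of the three risk measures satisfies $0<\zeta(F^*)<\zeta$.

By \eqref{eq:dom}, $X_t\le(X_t^*)^+$. For VaR and ES this gives $\zeta_n\le\zeta(F^*)+o_P(1)$. For the expectile, write
\[
\psi_n(u)=\frac{2p-1}n\sum_{t\le n}(X_t-u)^++(1-p)(\bar X_n-u),
\]
where $\bar X_n$ is the sample mean. Given the absolute values, $\bar X_n$ is centred, and on the event in \eqref{eq:dom} its variance is at most $n^{-2}\sum(X_t^*)^2$. So $\bar X_n=o_P(1)$. For $u\ge0$ we have $(X_t-u)^+\le(X_t^*-u)^+$. Thus $\psi_n(u)<0$ with probability tending to $1$, for each $u>\zeta(F^*)$. In all three cases $Q_n\le\zeta(F^*)/\zeta+o_P(1)$, which proves (a).
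\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:garch}(b)]
Let $E_n=\{v\le V_n\le v'\}$ with $v'<\infty$, and put $\delta=(v+v')/2-m_r$.

\step{Step 1: $\P(E_n)\ge e^{-\log^2n}$ for large $n$}
Suppose first that $\alpha=0$ and $\epsilon_0$ is Student. Then $|X_1|^r/n$ is within $(v'-v)/4$ of $\delta$ with probability at least $n^{-C}$. The law of large numbers for the other terms gives the claim.

Let now $\alpha>0$, and fix $K$ with $\P(\sigma_1\le K)\ge1/2$. Put $L=\lceil\log n\rceil$ and $L'=ML$, where the integer $M$ satisfies $(\alpha+\beta)^{M-1}e^4\le1$. Define $u_0>1$ by $\beta+\alpha u_0^2=e^4$. For $\sigma_1\le K$ and $u\in[1,u_0]$, consider the inputs
\[
|\epsilon_t|=u\quad(t\le L),\qquad|\epsilon_t|=1\quad(L<t\le L').
\]
By the choice of $M$, they lead to $\sigma_{L'+1}\le C$. The sum $\sum_{t\le L'}|X_t|^r$ is continuous and increasing in $u$. It is $O(\log n)$ at $u=1$, and at least $\omega^{r/2}n^{2r}$ at $u=u_0$. So for large $n$ it equals $n\delta$ at some $u=u(\sigma_1)$.

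Now multiply each of these $L'$ inputs by a factor in $[1,1+L^{-2}]$. Each $|X_t|$ and $\sigma_{t+1}$ with $t\le L'$ is multiplied by a factor between $1$ and $(1+L^{-2})^{L'}=1+o(1)$. The innovations fall in these ranges with probability at least
\[
(cL^{-2})^{L'}=\exp\big(-O(\log n\,\log\log n)\big).
\]
The remaining $n-L'$ days start from a bounded volatility. By \eqref{eq:forget} and the ergodic theorem, their $r$-th absolute sample moment tends to $m_r$ in probability, uniformly in that starting value. Then $V_n$ is close to $m_r+\delta$, and the claim follows.

\step{Step 2: The estimators}
By Lemma~\ref{lem:cond}(i), $F_n$ and $F_n'$ converge weakly to $F$ in conditional probability. This settles VaR. The same argument applies for $v'=\infty$, since the event is then larger.

Let $r\ge2$. On $E_n$ we have $\int|x|^r\,dF_n\le v'$. So $F_n\to F$ in $W_1$, and $\zeta_n\to\zeta$. On $E_n$ we also have
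\[
\sigma_{n+1}^2\le\beta^n\sigma_1^2+\frac{\omega+\alpha(nv')^{2/r}}{1-\beta},
\]
and $\P(\beta^n\sigma_1^2>1)\le C\beta^n=o(\P(E_n))$. Hence $\sigma_{n+1}/n\to0$ in conditional probability, and $\zeta_n'\to\zeta$ by Lemma~\ref{lem:cond}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:garch}(c)]
Let $E_n=\{V_n\ge v\}$. By Step 1 of the previous proof, $\P(E_n)\ge e^{-\log^2n}$ for large $n$.

\step{Step 1: The burst does not reach the next window}
Fix $\varepsilon>0$. Put $\ell=\lfloor\sqrt n\rfloor$ and $\pi_n=\P(|X_{1,\ell}|\ge nv)$, so that $\pi_n=O(1/n)$. By \eqref{eq:trunc}, for large $n$,
\[
\pi_n\ge\P(|\epsilon_1|\ge2v/\varepsilon)\,\P(\sigma_{1,\ell}\ge\varepsilon n/2)\ge c\,\big(\P(\sigma_1>\varepsilon n)-Ce^{-c\ell}\big).
\]
The window contains $N=\lfloor n/(\ell+1)\rfloor$ independent variables $X_{t,\ell}$, and $E_n$ occurs if one of them is at least $nv$ in absolute value. As $N\pi_n\to0$, we get $\P(E_n)\ge N\pi_n/2$ for large $n$. By stationarity,
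\[
\P(\sigma_{n+1}>\varepsilon n)\le C\,\P(E_n)/N+Ce^{-c\ell}=o(\P(E_n)).
\]
So $\zeta_n'\to\zeta$ by Lemma~\ref{lem:cond}(ii).

\step{Step 2: The current window}
Put
\[
a_n^+=\frac1n\sum_{t\le n}X_t^+-\frac{m_1}2,\qquad a_n^-=\frac1n\sum_{t\le n}(-X_t)^+-\frac{m_1}2 .
\]
On $E_n$ we have $a_n^++a_n^-\ge v-m_1$. By symmetry, $a_n^+\ge a_n^-$ with conditional probability at least $1/2$. We work on this event, where $a_n^+\ge(v-m_1)/2$.

For fixed $u$, the functions $(x-u)^+-x^+$ and $(u-x)^+-(-x)^+$ are bounded and Lipschitz, so Lemma~\ref{lem:cond}(i) applies to them. It also shows that $X_{[k]}$ converges to the $p$-quantile of $F$. For ES we obtain
\[
\zeta_n=X_{[k]}+\frac1k\sum_{t\le n}(X_t-X_{[k]})^+=\zeta+\frac nk\,a_n^++o_P(1)\ge\zeta+\frac{v-m_1}{2(1-p)}+o_P(1).
\]
For the expectile,
\[
\psi_n(u)=\psi(u)+pa_n^+-(1-p)a_n^-+o_P(1)\ge\psi(u)+\big(p-\tfrac12\big)(v-m_1)+o_P(1).
\]
Since $\psi$ is continuous and $\psi(\zeta)=0$, the deterministic part of this bound is positive at some $u>\zeta$. Hence $\zeta_n>u$ on our event, outside a set whose conditional probability tends to $0$. Together with Step 1, this proves (c).
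\end{proof}

\end{document}
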